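\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\mais}{\beta_{\mathrm{MAIS}}}

\begin{document}
\title{A Short Proof of the Insufficiency of Linear Index Coding via Characteristic Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharififar, Sadeghi and Aboutorab constructed unicast index coding instances with 29 and 58 users for which the optimality of linear coding depends on whether the field has characteristic three. By connecting them, they obtained instances with 87 and 91 users for which a nonlinear code outperforms all linear codes. This paper gives a short, self-contained proof of these results for the same instances. One dimension count gives all the characteristic-dependent bounds, with no use of matroids. One formula over an abelian group gives all the codes, and the nonlinear code comes from the integers modulo nine. The proof also yields an explicit gap. For the instances with 87 and 91 users, every linear code, over any finite field and of any message length, exceeds the broadcast rate by at least $1/5$.
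\end{abstract}

\begin{IEEEkeywords}
Index coding, linear broadcast rate, field characteristic, nonlinear code.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BK}, a server broadcasts to several users, each of whom wants one message and already holds some of the others. The aim is to serve all of them with as few transmissions as possible. This paper concerns symmetric-rate unicast instances, in which the messages have equal length and each is wanted by exactly one user.

Linear codes are not always optimal. Dougherty, Freiling and Zeger \cite{DFZ05} showed this for network coding by joining a network whose linear solutions need characteristic two to one whose linear solutions need odd characteristic. For index coding, it was shown for scalar linear codes in \cite{LS}, for vector linear codes in groupcast instances in \cite{ESG,BKL}, and for asymmetric-rate unicast instances in \cite{MCJ}. A symmetric-rate unicast example with 36 users, based on characteristic two, appears in \cite{SSA21}.

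Sharififar, Sadeghi and Aboutorab \cite{SSA22} obtained such examples from characteristic three. Linear coding is optimal for their instance $\I_1$ exactly in characteristic three, and for their instances $\I_2$ and $\I_3$ exactly in the other characteristics. In characteristic three, $\I_3$ still has an optimal nonlinear code. Their main theorem connects $\I_1$ and $\I_3$ into instances with 87 and 91 users for which linear coding is insufficient. The proof passes through three matroids, a series of reduction lemmas, and eliminations between block matrices. The nonlinear code is built from a cubic polynomial and is verified user by user. A later paper \cite{SSA24} extends the matroid approach to the linear rate in every prime characteristic.

In this paper, we prove the four theorems of \cite{SSA22} from two short lemmas. Both rest on the same observation: if a quantity is split into four parts, and each part in turn is left out, then the four results add up to three times the quantity.

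The ingredients have the following sources. The instances and their linear codes are those of \cite{SSA22}. The closest work to our converse is that of Pe\~na and Sarria \cite[Lemmas 3 and 6]{PS}, who build on \cite{BKL} and use the same projections to derive characteristic-dependent rank inequalities. Adding up codimensions to obtain a quantitative bound is also standard for such inequalities \cite{BKL,DFZ14,PS}. The lemmas in \cite{PS} compute the dimension of a span, which requires a general position hypothesis, and the circuit conditions in \cite{SSA22} play a similar role. We follow only one linear relation, and so need no such hypothesis. The idea of doing arithmetic modulo a prime power on the digits of the messages is due to \cite{DFZ05} for $\Z_4$, and was generalized by Connelly and Zeger \cite{CZ}. Our proofs do not invoke any result of these papers.

\subsection{Summary of Contributions}
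\begin{enumerate}
\item In Section \ref{sec:main}, we prove the main theorem of \cite{SSA22} with a gap of $1/5$. The converse arguments in \cite{SSA22} treat codes whose rate equals the broadcast rate. The linear broadcast rate is an infimum, so a strict inequality also requires ruling out codes that only approach this value. The gap does so.
\item In Section \ref{sec:char}, we prove the coding lemma (Lemma \ref{lem:code}) and the dimension lemma (Lemma \ref{lem:dim}), and apply them to $\I_1$ and $\I_2$.
\item In Section \ref{sec:I3}, we apply the same two lemmas to $\I_3$ by grouping its messages in pairs. Its linear and nonlinear codes are verified together.
\end{enumerate}

\section{System Model and Background}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The field with $q$ elements is $\F_q$, and $\Z_9$ is the group of integers modulo nine.

\subsection{System Model}
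An instance with $m$ users is a family $\I=\{B_i, i\in[m]\}$ of \emph{interfering sets} $B_i\subseteq[m]\setminus\{i\}$. The messages $x_1,\dots,x_m$ lie in $\mathcal{X}^t$, where $\mathcal{X}$ is a finite alphabet with at least two symbols. User $u_i$ wants $x_i$ and knows every $x_j$ with $j\notin B_i\cup\{i\}$.

\subsection{General Index Code}
\begin{defn}[Index Code and Broadcast Rate]
A $(t,r)$ code for $\I$ is a map $\mathcal{X}^{mt}\to\mathcal{X}^r$ whose value, together with the messages known to $u_i$, determines $x_i$ for every $i$. It has length $r$ and rate $r/t$, and it is \emph{scalar} if $t=1$. The broadcast rate $\beta(\I)$ is the infimum of the rates of all codes.
\end{defn}

\subsection{Linear Index Code}
\begin{defn}[Linear Code and Linear Broadcast Rate]
A code is linear over $\F_q$ if $\mathcal{X}=\F_q$ and it has the form $\bH x=\sum_i\bH^{\{i\}}x_i$ with $\bH^{\{i\}}\in\F_q^{r\times t}$. The infimum of the rates of these codes, over all $t$, is $\lambda_q(\I)$. We put $\lambda(\I)=\inf_q\lambda_q(\I)$.
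\end{defn}

Let $V_i\subseteq\F_q^r$ be the column space of $\bH^{\{i\}}$, and let $V_M=\sum_{i\in M}V_i$. After subtracting the terms it knows, $u_i$ sees $\bH^{\{i\}}x_i$ plus an arbitrary vector of $V_{B_i}$. Hence it can decode if and only if
\begin{equation}\label{eq:dec}
\dim V_i=t\qquad\text{and}\qquad V_i\cap V_{B_i}=\{0\}.
\end{equation}

\subsection{Graph Definitions}
\begin{defn}[Acyclic Set]
A set $M\subseteq[m]$ is acyclic if it can be ordered so that, for each $i\in M$, all later elements belong to $B_i$. The largest size of an acyclic set is $\mais(\I)$.
\end{defn}

\begin{prop}[\cite{BBJK}]\label{prop:mais}
Let $M$ be acyclic. Every $(t,r)$ code has $r\ge|M|t$, and every linear one has $\dim V_M=|M|t$. In particular, $\lambda_q(\I)\ge\beta(\I)\ge\mais(\I)$.
\end{prop}

This standard fact is proved in the Appendix.

\section{Main Results}\label{sec:main}
This section derives the main theorem from the properties of $\I_1$ and $\I_3$. These instances have 29 and 58 users, and are defined and analyzed in Sections \ref{sec:char} and \ref{sec:I3}.

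\begin{defn}[No-way and Two-way Connections]
Place two instances $\J$ and $\K$ side by side, with each user keeping its side information within its own instance. In the no-way connection $\J\nleftrightarrow\K$, each user knows no message of the other instance. In the two-way connection $\J\leftrightarrow\K$, each user knows all of them.
\end{defn}

The next facts are known (see \cite{BKL,SSA22}) and are also proved in the Appendix.

\begin{prop}\label{prop:conn}
For every finite field $\F_q$,
\[
\lambda_q(\J\nleftrightarrow\K)\ge\lambda_q(\J)+\lambda_q(\K),\qquad
\lambda_q(\J\leftrightarrow\K)\ge\max\{\lambda_q(\J),\lambda_q(\K)\}.
\]
If $\J$ and $\K$ have scalar codes of lengths $r$ and $r'$ over the alphabet $\F_q$, then $\J\nleftrightarrow\K$ has one of length $r+r'$. If also $r=r'$, then $\J\leftrightarrow\K$ has one of length $r$.
\end{prop}

\begin{thm}\label{thm:main}
Let $\I_a$ be any instance consisting of four users that form an acyclic set. The instances
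\[
\I=\I_1\nleftrightarrow\I_3\qquad\text{and}\qquad\I'=(\I_1\nleftrightarrow\I_a)\leftrightarrow\I_3,
\]
with 87 and 91 users, satisfy
\[
\beta(\I)=12,\quad\lambda(\I)\ge12+\tfrac15,\qquad\qquad
\beta(\I')=8,\quad\lambda(\I')\ge8+\tfrac15.
\]
Both broadcast rates are attained by scalar nonlinear codes over every finite field of characteristic three.
\end{thm}

\begin{proof}
Fix $\F_q$. By Theorems \ref{thm:I1} and \ref{thm:I3}, we have $\lambda_q(\I_1)\ge4$ and $\lambda_q(\I_3)\ge8$, and one of the two bounds is exceeded by at least $1/5$. Proposition \ref{prop:mais} gives $\lambda_q(\I_a)\ge4$. So, by Proposition \ref{prop:conn},
\[
\lambda_q(\I)\ge\lambda_q(\I_1)+\lambda_q(\I_3)\ge12+\tfrac15,\qquad
\lambda_q(\I')\ge\max\{\lambda_q(\I_1)+4,\ \lambda_q(\I_3)\}\ge8+\tfrac15.
\]

In characteristic three, the same theorems give scalar codes of lengths 4 and 8 for $\I_1$ and $\I_3$, and $\I_a$ can be sent uncoded. Proposition \ref{prop:conn} gives scalar codes of lengths 12 and 8 for $\I$ and $\I'$. By the bounds above, they are nonlinear. They are optimal by Proposition \ref{prop:mais}: the first eight users of $\I_3$ form an acyclic set in both instances, and in $\I$ the first four users of $\I_1$ can be added to it.
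\end{proof}

\section{Dependency of the Linear Rate on Characteristic Three}\label{sec:char}
The instances $\I_1$ and $\I_2$ differ only at users $u_5,\dots,u_9$. We first study their common part, keeping the numbering of \cite{SSA22}.

\subsection{The Common Instance $\I_0$}
Divide $[29]\setminus[5:9]$ into four classes:
\begin{align*}
T_1&=\{1,10,14,18,22,27\},& T_2&=\{2,11,15,19,23,26\},\\
T_3&=\{3,12,16,20,24,29\},& T_4&=\{4,13,17,21,25,28\}.
\end{align*}

\begin{defn}[Index Coding Instance $\I_0$]
The instance $\I_0$ has 29 users. Its interfering sets are
\[
B_k=\big([4]\cup\{9-k\}\cup[10:25]\big)\setminus T_k\quad(k\in[4]),\qquad
B_i=\emptyset\quad(i\in[5:9]),
\]
and, for $i\in[10:29]$, the sets in Table \ref{tab:B}.
\end{defn}

\begin{table}[ht]
\centering
\caption{The sets $B_i$ for $i\in[10:29]$, with an index $l$ satisfying \eqref{eq:avoid}}
\label{tab:B}
\renewcommand{\arraystretch}{1.2}
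\begin{tabular}{|clc|clc|clc|clc|}
\hline
\multicolumn{3}{|c|}{$i\in T_1$}&\multicolumn{3}{c|}{$i\in T_2$}&\multicolumn{3}{c|}{$i\in T_3$}&\multicolumn{3}{c|}{$i\in T_4$}\\
$i$&$B_i$&$l$&$i$&$B_i$&$l$&$i$&$B_i$&$l$&$i$&$B_i$&$l$\\
\hline
10&$\{5,11\}$&3&11&$\{5,12\}$&1&12&$\{5,10\}$&2&13&$\{1,8,9\}$&2\\
14&$\{6,15\}$&4&15&$\{6,17\}$&1&16&$\{4,5,9\}$&1&17&$\{6,14\}$&2\\
18&$\{7,20\}$&4&19&$\{3,6,9\}$&1&20&$\{7,21\}$&1&21&$\{7,18\}$&3\\
22&$\{2,7,9\}$&3&23&$\{8,24\}$&4&24&$\{8,25\}$&2&25&$\{8,23\}$&3\\
27&$\{3,6,9,19\}$&4&26&$\{4,5,9,16\}$&1&29&$\{1,8,9,13\}$&2&28&$\{2,7,9,22\}$&3\\
\hline
\end{tabular}
\end{table}

For each $i\in T_k$ with $i\ge10$, the table also lists an index $l\ne k$ such that
\begin{equation}\label{eq:avoid}
B_i\cap\big(T_k\cup T_l\cup\{9-k,\,9-l\}\big)=\emptyset.
\end{equation}

\subsection{A Code over an Abelian Group}
Let the messages $X_1,\dots,X_{29}$ lie in an abelian group $G$. For $k\in[4]$, let $S_k\in G$ be any function of the messages in class $T_k$. The server sends
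\begin{equation}\label{eq:code}
Y_k=S_k+U-X_{9-k}\quad(k\in[4]),\qquad\text{where } U=X_5+X_6+X_7+X_8+X_9.
\end{equation}
Subtracting and adding these equations gives
\begin{align}
Y_k-Y_l&=(S_k-S_l)-(X_{9-k}-X_{9-l}),\label{eq:diff}\\
\sum_{k=1}^4(Y_k-S_k)&=3U+X_9.\label{eq:sum}
\end{align}

\begin{lem}\label{lem:code}
If $i\in T_k$, then $S_k$ is determined by $Y_1,\dots,Y_4$ and the messages $X_j$ with $j\notin B_i\cup T_k$.
\end{lem}

\begin{proof}
If $i=k$, then $B_i\cap[5:9]=\{9-k\}$. So $U-X_{9-k}$ is known, and \eqref{eq:code} gives $S_k$. If $i\ge10$, take $l$ as in \eqref{eq:avoid}. Then $S_l$, $X_{9-k}$ and $X_{9-l}$ are known, and \eqref{eq:diff} gives $S_k$.
\end{proof}

\subsection{A Dimension Count for Linear Codes}

\begin{lem}\label{lem:dim}
For any $(t,r)$ linear code for $\I_0$ over any $\F_q$, there are a subspace $C\subseteq V_9$ with
\[
\dim C\ge t-5(r-4t)
\]
and an injective linear map $\delta=(\delta_1,\dots,\delta_4):C\to V_8\times V_7\times V_6\times V_5$ such that
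\begin{equation}\label{eq:three}
\delta_1(c)+\delta_2(c)+\delta_3(c)+\delta_4(c)=3c\qquad\text{for all }c\in C.
\end{equation}
\end{lem}

\begin{proof}
Put $W_0=V_{[4]}$ and $W_k=V_k+V_{9-k}$ for $k\in[4]$, and let
\[
C=V_9\cap W_0\cap W_1\cap W_2\cap W_3\cap W_4.
\]
The sets $[4]$ and $\{k,9-k\}$ are acyclic, so $\dim W_0=4t$ and $\dim W_k=2t$. Clearly $\dim(W_0+V_9)\le r$. For $k=1,2,3,4$, take $(i,j)=(13,29),(22,28),(19,27),(16,26)$, respectively. Then $B_i=\{k,9-k,9\}$ and $B_j=B_i\cup\{i\}$. By \eqref{eq:dec}, adding first $V_i$ and then $V_j$ to $W_k+V_9$ raises the dimension by $2t$, so $\dim(W_k+V_9)\le r-2t$. Therefore, for each $k\in[0:4]$, the codimension of $V_9\cap W_k$ in $V_9$ is
\[
\dim(W_k+V_9)-\dim W_k\le r-4t.
\]
Adding these five codimensions gives the bound on $\dim C$.

By \eqref{eq:dec}, for each $k\in[4]$ there is a linear map $\pi_k:\F_q^r\to V_k$ that is the identity on $V_k$ and zero on $V_{B_k}$. Define
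\[
\delta_k(c)=c-\pi_k(c)\qquad(c\in C).
\]
Since $c\in V_k+V_{9-k}$ and $9-k\in B_k$, we have $\delta_k(c)\in V_{9-k}$. Since $c\in V_{[4]}$ and $[4]\setminus\{k\}\subseteq B_k$ for every $k$, we have $\sum_k\pi_k(c)=c$, which gives \eqref{eq:three}. Finally, if $\delta(c)=0$, then $c=\pi_1(c)=\pi_2(c)\in V_1\cap V_2=\{0\}$.
\end{proof}

\subsection{Index Coding Instances $\I_1$ and $\I_2$}

\begin{defn}[Index Coding Instances $\I_1$ and $\I_2$ \cite{SSA22}]
Both instances agree with $\I_0$ outside $[5:9]$. The remaining sets are
\begin{align*}
\I_1:&\quad B_5=\{7,8\},\quad B_6=\{5,8\},\quad B_7=\{5,6\},\quad B_8=\{6,7\},\quad B_9=[5:8];\\
\I_2:&\quad B_i=[5:8]\setminus\{i\}\ \text{ for }i\in[5:8],\quad B_9=\emptyset.
\end{align*}
\end{defn}

\begin{thm}\label{thm:I1}
We have $\beta(\I_1)=\mais(\I_1)=4$. If $\F_q$ has characteristic three, a scalar linear code over $\F_q$ attains this rate. Otherwise, $\lambda_q(\I_1)\ge4+\frac15$.
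\end{thm}

\begin{thm}\label{thm:I2}
We have $\beta(\I_2)=\mais(\I_2)=4$. If the characteristic of $\F_q$ is not three, a scalar linear code over $\F_q$ attains this rate. Otherwise, $\lambda_q(\I_2)\ge4+\frac15$.
\end{thm}

Since $[4]$ is acyclic, both theorems follow from Proposition \ref{prop:mais} and the next two propositions.

\begin{prop}\label{prop:ach12}
A scalar linear code of length four over $\F_q$ exists for $\I_1$ in characteristic three, and for $\I_2$ in every other characteristic.
\end{prop}

\begin{proof}
Use \eqref{eq:code} with $G=\F_q$, $X_j=x_j$ and $S_k=\sum_{j\in T_k}x_j$. A user in class $T_k$ finds $S_k$ by Lemma \ref{lem:code}. It knows all the other summands, so it decodes. Users $u_5,\dots,u_9$ know every $S_k$, and proceed as follows.
\begin{itemize}
\item In $\I_1$, each of $u_5,\dots,u_8$ knows one of $x_5,\dots,x_8$ and finds the others from \eqref{eq:diff}. Since $3=0$, user $u_9$ reads $x_9$ from \eqref{eq:sum}.
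\item In $\I_2$, users $u_5,\dots,u_8$ know $x_9$. Since $3\ne0$, they find $U$ from \eqref{eq:sum}, and then decode from \eqref{eq:code}. User $u_9$ knows all other messages and decodes from $Y_1$.\qedhere
\end{itemize}
\end{proof}

\begin{prop}\label{prop:conv12}
A $(t,r)$ linear code for $\I_1$ in characteristic other than three, or for $\I_2$ in characteristic three, has $r\ge4t+t/5$.
\end{prop}

\begin{proof}
Shrinking the interfering sets preserves decodability, so the code is also a code for $\I_0$. By Lemma \ref{lem:dim}, it suffices to show that $C=\{0\}$. Let $c\in C$.
\begin{itemize}
\item For $\I_1$, equation \eqref{eq:three} puts $3c$ in $V_9\cap V_{[5:8]}$. This space is zero by \eqref{eq:dec} for $u_9$. Since $3\ne0$, we get $c=0$.
\item For $\I_2$, equation \eqref{eq:three} reads $\sum_k\delta_k(c)=0$. The set $[5:8]$ is acyclic, so the sum $V_5+\dots+V_8$ is direct. Hence $\delta(c)=0$, and so $c=0$.\qedhere
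\end{itemize}
\end{proof}

\section{Index Coding Instance $\I_3$}\label{sec:I3}
The third instance replaces each user $j$ of $\I_0$ by the pair $2j-1,2j$. For $M\subseteq[29]$, let $P(M)=\bigcup_{j\in M}\{2j-1,2j\}$. In this section, $B_j$ denotes an interfering set of $\I_0$, and $D_n$ denotes one of $\I_3$. The following definition is the list of 58 sets in \cite{SSA22}, written by pairs.

\begin{defn}[Index Coding Instance $\I_3$ \cite{SSA22}]\label{def:I3}
For $k\in[4]$ and $j\in[9:29]$,
\begin{align*}
D_{2k-1}&=P(B_k)\cup\{2i: i\in T_k\cap[25]\},& D_{2k}&=P(B_k)\cup\{2i-1: i\in T_k\cap[25]\},\\
D_{2j-1}&=P(B_j)\cup\{2j\},& D_{2j}&=P(B_j)\cup\{2j-1\}.
\end{align*}
The remaining sets are $D_n=[9:16]\setminus\{n\}$ for $n\in\{9,11,13,15\}$, and
\[
D_{10}=\{9,12,14\},\quad D_{12}=\{11,14,16\},\quad D_{14}=\{10,13,16\},\quad D_{16}=\{10,12,15\}.
\]
\end{defn}

\begin{thm}\label{thm:I3}
We have $\beta(\I_3)=\mais(\I_3)=8$. If the characteristic of $\F_q$ is not three, a scalar linear code over $\F_q$ attains this rate. If it is three, then $\lambda_q(\I_3)\ge8+\frac15$, and a scalar nonlinear code over $\F_q$ attains the rate $8$.
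\end{thm}

Since $[8]$ is acyclic, the theorem follows from Propositions \ref{prop:mais}, \ref{prop:ach3} and \ref{prop:conv3}.

\subsection{Optimal Linear and Nonlinear Codes for $\I_3$}

\begin{prop}\label{prop:ach3}
Over every $\F_q$, the instance $\I_3$ has a scalar code of length eight. The code can be taken linear if the characteristic is not three.
\end{prop}

\begin{proof}
We choose an abelian group $G$ and a bijection $\langle\cdot,\cdot\rangle:\F_q^2\to G$ such that
\begin{equation}\label{eq:digit}
3\langle a,b\rangle\ \text{ determines }\ a.
\end{equation}
If the characteristic is not three, take $G=\F_q^2$ and $\langle a,b\rangle=(a,b)$. The code below is then linear. If $q=3$, represent $a$ and $b$ by digits in $\{0,1,2\}$ and take
\[
G=\Z_9,\qquad\langle a,b\rangle=a+3b.
\]
Then $3\langle a,b\rangle=3a\in\{0,3,6\}$ determines $a$. If $q=3^s$, identify the additive group of $\F_q$ with $\F_3^s$ and do the same in each coordinate, with $G=\Z_9^s$.

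Now use \eqref{eq:code} with
\[
X_j=\langle x_{2j-1},x_{2j}\rangle,\qquad
S_k=\Big\langle\sum_{j\in T_k}x_{2j-1},\ \sum_{j\in T_k}x_{2j}\Big\rangle,
\]
where the two inner sums are taken in $\F_q$. Through the bijection, $Y_1,\dots,Y_4$ are sent as eight symbols of $\F_q$. The users decode as follows.
\begin{itemize}
\item Let $n\in\{2i-1,2i\}$ with $i\in T_k$. Since $D_n\cup\{n\}\subseteq P(B_i\cup T_k)$, user $u_n$ finds $S_k$ by Lemma \ref{lem:code}, and hence the inner sum containing $x_n$. It knows all the other summands, because no element of $D_n\cap P(T_k)$ has the parity of $n$.
\item Users $u_{17}$ and $u_{18}$ know every $X_j$ with $j\ne9$, so they find $X_9$ from $Y_1$.
\item Users $u_9,u_{11},u_{13},u_{15}$ know $X_9$ and every $S_k$. They find $3U$ from \eqref{eq:sum}, and then $3X_{9-k}=3S_k+3U-3Y_k$ for each $k$. By \eqref{eq:digit}, this gives $x_9,x_{11},x_{13},x_{15}$.
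\item Users $u_{10},u_{12},u_{14},u_{16}$ know every $S_k$, and they know $X_8,X_5,X_6,X_7$, respectively. Each finds all of $X_5,\dots,X_8$ from \eqref{eq:diff}.\qedhere
\end{itemize}
\end{proof}

\subsection{Linear Codes for $\I_3$ in Characteristic Three}

\begin{prop}\label{prop:conv3}
A $(t,r)$ linear code for $\I_3$ in characteristic three has $r\ge8t+t/5$.
\end{prop}

\begin{proof}
Regard each pair $(x_{2j-1},x_{2j})$ as one message of length $2t$. By Definition \ref{def:I3}, neither user of this pair knows any message indexed by $P(B_j\cup\{j\})$. So user $j$ of $\I_0$ can run both of their decoders, and the code is a $(2t,r)$ linear code for $\I_0$. Let $V_j$ be the column space of the $j$-th pair, and take $C$ and $\delta$ from Lemma \ref{lem:dim}.

Consider the addition map $V_8\times V_7\times V_6\times V_5\to\F_q^r$. Its domain has dimension $8t$, and its image is spanned by the columns belonging to $x_9,\dots,x_{16}$. The users $9,11,13,15,10,12,14$, in this order, form an acyclic set of $\I_3$. So the image has dimension at least $7t$, and the kernel has dimension at most $t$. Since $3=0$, equation \eqref{eq:three} shows that $\delta$ embeds $C$ in this kernel. Therefore
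\[
2t-5(r-8t)\le\dim C\le t,
\]
which is the claim.
\end{proof}

\begin{rem}
The twelve users in Table \ref{tab:B} with $|B_i|=2$ play no part in the lower bounds. Delete them and their messages from $\I_1$ and $\I_2$, and delete the corresponding pairs from $\I_3$. The codes remain valid when the deleted messages are set to zero. Hence Theorems \ref{thm:I1}--\ref{thm:I3} also hold for subinstances with 17, 17 and 34 users, and Theorem \ref{thm:main} for subinstances with 51 and 55 users.
\end{rem}

\section{Conclusion}
For the instances of \cite{SSA22}, the dependency on characteristic three comes from the factor $3$ in \eqref{eq:sum} and \eqref{eq:three}. Over a field, multiplication by three keeps either all of a symbol or none of it. Over $\Z_9$ it keeps one of two ternary digits, which is what the users of $\I_3$ need. This gives the insufficiency of linear coding for the instances with 87 and 91 users, with a gap of at least $1/5$ for all finite fields and message lengths. We have not determined whether the constant $1/5$ is tight.

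\appendices
\section{Proof of Propositions \ref{prop:mais} and \ref{prop:conn}}

\subsection{Proof of Proposition \ref{prop:mais}}
Fix the messages outside $M$, taking them to be zero in the linear case. In the acyclic order, each user of $M$ knows only fixed messages and messages of earlier users. So the codeword determines the messages of $M$ one after another, and the encoder is injective on these $|M|t$ symbols. Both claims follow.

\subsection{Proof of Proposition \ref{prop:conn}}
Take a $(t,r)$ linear code for either connection. Setting the messages of one instance to zero leaves a linear code for the other, which proves the second inequality.

For the no-way connection, let $W$ be the sum of the spaces $V_i$ over the users of $\K$. The code induced on $\K$ takes values in $W$, so $\dim W\ge t\lambda_q(\K)$. For each user $i$ of $\J$, the interference space in the connected instance contains $W$. Hence \eqref{eq:dec} still holds for these users in the quotient $\F_q^r/W$, and $r-\dim W\ge t\lambda_q(\J)$. Adding the two bounds proves the first inequality.

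For the scalar codes, send both codewords in the no-way connection. In the two-way connection, send their sum in $\F_q^r$. Each user can compute the codeword of the other instance and subtract it.

\end{document}
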